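\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Wa}{W^{\parallel}}
\newcommand{\Wb}{W^{\perp}}
\newcommand{\Wt}{\widetilde W}

\title{The inverse preference problem for forward relative performance criteria with non-zero volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
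We determine which feedback investment-consumption rules are optimal for some forward relative performance criterion in the $n$-player asset specialization model, where each wealth utility is a smooth It\^o field driven by the agent's own noise and the common noise. No functional form is imposed on the utilities or their volatility. We only bound the initial relative risk aversion and one shadow price of risk. The rules are smooth and bounded, invest more than the benchmark hedge, and converge at high wealth. The competitors take idiosyncratic risk, with strategies that are deterministic or depend on a state driven non-degenerately by their own noises. Under these assumptions, a rule is optimal if and only if its portfolio has a separable form and it solves an extension of Black's equation. If the portfolio depends on wealth, marginal utility is a deterministic function, recovered explicitly from the rule, times a wealth-independent process. Otherwise it is a mixture of powers. With common noise, we deduce all forward Nash equilibria in stationary rules of this kind that depend on own relative wealth only: at most one player can depart from constant proportions. In the mean-field game, every such rule is an equilibrium. The main tool is a Widder-type representation that holds for non-zero volatility.
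\end{abstract}

\section*{Introduction}

This paper concerns agents who invest and consume in the asset specialization market of \cite{LZ}, \cite{LS}, compare their wealth and consumption with those of their peers, and rank strategies by forward utilities. We take an agent's behavior as given and ask two questions. Is it optimal for some forward criterion? If so, does it determine the criterion?

A forward utility is a random field whose drift is tied to its volatility by a stochastic partial differential equation of Hamilton-Jacobi-Bellman type (HJB-SPDE) \cite{MZ2}, \cite{EM}. The volatility is an input, and the known answers to our questions depend on how freely it may be chosen. For deterministic preferences in a Black-Scholes market, optimal feedback rules must satisfy an equation found by Black \cite{Bl}, see \cite{HH}, \cite{CL}, \cite{CHO}. K\"allblad \cite{Ka} connects this inverse problem with forward criteria. When the volatility is free, the restriction disappears. El Karoui and Mrad \cite{EM} show that any sufficiently regular monotone wealth process is optimal, starting from essentially any initial utility. This construction is developed further in \cite{EHM} and \cite{EM2}.

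Forward criteria under competition were first studied with zero volatility \cite{AGZ}, \cite{DP}. Broux-Quemerais, Matoussi and Zhou \cite{BMZ} let the utility of each agent be driven by her own noise and by the common noise. They prove verification theorems and compute equilibria for utilities with constant relative risk aversion (CRRA). In their Remark 1.4 they pose the inverse preference problem, and suggest using the volatility to calibrate a target strategy. Their conclusion leaves open the description of all admissible criteria.

We solve the inverse problem in their model for a large class of feedback rules, and we describe the criteria that generate each rule. The rules are smooth bounded functions of time, log relative wealth and a state variable of the competitors. They invest more than the position that hedges the benchmark, and they have a limit at high wealth. The competitors take idiosyncratic risk, and their state, if there is one, is driven non-degenerately by their idiosyncratic noises. The criteria are \emph{regular}: the initial relative risk aversion lies between two positive constants, and the shadow price of one untraded risk is bounded. In this setting we prove the following.
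\begin{itemize}
\item A rule is optimal for some regular criterion if and only if its portfolio has a separable form and it solves an explicit equation of Black type (Theorem \ref{main}).
\item If the portfolio depends on wealth, every such criterion satisfies $U_x(t,x)=Z_t\,u_x(t,x)$, where $u$ is deterministic and is computed from the rule. The volatility is then only a change of beliefs. If the portfolio does not depend on wealth, every such criterion is a mixture of CRRA utilities.
\item Suppose that all stocks carry common noise and that each player uses a stationary rule in her own relative wealth. Theorem \ref{nash} lists all regular forward Nash equilibria of this form. At most one player has non-constant proportions, and her portfolio determines her consumption up to three constants.
\end{itemize}
In the mean-field game the method of \cite{EM} applies, and every such rule is an equilibrium (Proposition \ref{MF}). The finite and the mean-field games therefore give opposite answers, however large $n$ is. The difference comes from the competitors' idiosyncratic noise, which moves the benchmark but does not drive the utility.

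The difficulty is that the unknown is an arbitrary path-dependent solution of an ill-posed nonlinear SPDE. We use the fact that this equation holds almost surely, so it survives equivalent changes of measure. Giving the agent's stock a very large drift sends all wealth levels to the region where the rule is nearly constant, while preserving their distances in a suitable coordinate. There the idiosyncratic noise acts as a heat flow, which forces marginal utility to be a Laplace transform in that coordinate. Further changes of drift isolate the two ends of the support of the representing measure, and each end must satisfy Black's equation.

Widder's theorem is a classical tool for forward utilities with zero volatility or in factor form \cite{BRT}, \cite{MZ1}, \cite{NT}. The representation here assumes neither. Our coordinate is the Lamperti transform, which also underlies the formulas of \cite{CHO}. Steering by Girsanov's theorem comes from the support theorem \cite{SV}, and our comparison of shifted trajectories is a coupling by change of measure in the spirit of \cite{ATW}.

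Section \ref{s1} presents the model and states the main theorem, which is proved in Section \ref{s2}. Sections \ref{s3} and \ref{s4} treat the $n$-player and mean-field equilibria. Section \ref{s5} discusses consequences and assumptions.

\medskip
\noindent\textbf{Notations:}\\
We work on the Wiener space of independent Brownian motions $B,W^1,\dots,W^n$, enlarged by an independent auxiliary Brownian motion $\Wt$, with filtration $(\F_t)$. Strategies and utilities do not depend on $\Wt$. \emph{Bounded} means bounded by a deterministic constant on $\{t\le T\}$, for each $T$, and \emph{uniformly positive} is understood in the same way. The class $\mathcal C$ consists of the smooth functions that are bounded together with all their derivatives. Constants $C$ may change from line to line.

A \emph{smooth It\^o field} has a smooth deterministic initial value and local characteristics that are smooth in space. Each of their derivatives has a supremum on compact sets that is a.s.\ locally integrable in time, or locally square integrable for the volatility. For the It\^o-Ventzel formula and the smoothness of stochastic flows and their inverses we refer to \cite{Ku}.

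\section{Forward relative performance criteria and the inverse problem}\label{s1}

\subsection{Asset specialization and benchmark risk}

Agent $k$ invests the fraction $\pi^k$ of her wealth in her own stock and consumes at the rate $c^k>0$ per unit of wealth:
\[
dX^k_t=X^k_t\big(\pi^k_t(\mu_k\,dt+\nu_k\,dW^k_t+\sigma_k\,dB_t)-c^k_t\,dt\big).
\]
Here $n\ge2$, $\nu_k>0$, $\sigma_k\ge0$, and $X_0^k>0$ is deterministic. Put $\Sigma_k=\nu_k^2+\sigma_k^2$, and let $\theta_k\in(0,1]$ be the competition parameter.

Fix an agent $i$ and drop her index. A bar denotes the average over $k\ne i$. Her wealth and consumption benchmarks are $N=\exp(\theta\,\overline{\log X})$ and $G=\exp(\theta\,\overline{\log c})$, and her relative wealth is $\widehat X=X/N$. Set
\[
\lambda=\frac{\mu}{\sqrt\Sigma},\qquad \Wa=\frac{\nu W^i+\sigma B}{\sqrt\Sigma},\qquad \Wb=\frac{\nu B-\sigma W^i}{\sqrt\Sigma}.
\]
Then
\begin{equation}\label{bench}
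d\log N=b\,dt+h\,d\Wa+r\,d\Wb+s\,dW^\circ,
\end{equation}
where the Brownian motion $W^\circ$ aggregates $(W^k)_{k\neq i}$ and
\[
b=\theta\,\overline{\mu\pi-\tfrac12\Sigma\pi^2-c},\qquad h=\frac{\theta\sigma\,\overline{\sigma\pi}}{\sqrt\Sigma},\qquad r=\frac{\theta\nu\,\overline{\sigma\pi}}{\sqrt\Sigma},\qquad s^2=\frac{\theta^2\,\overline{(\nu\pi)^2}}{n-1}.
\]
These four processes are assumed bounded throughout. We describe the portfolio by $p=\sqrt\Sigma\,\pi-h$, the exposure in excess of the benchmark hedge. With this notation,
\begin{equation}\label{rel}
d\log\widehat X=m\,dt+p\,d\Wa-r\,d\Wb-s\,dW^\circ,\qquad m=\lambda(p+h)-\tfrac12(p+h)^2-c-b.
\end{equation}

\subsection{Regular criteria and their marginal utility}

As in \cite[Section 1.2]{BMZ}, the wealth utility is driven by $W^i$ and $B$:
\begin{equation}\label{dU}
dU(t,x)=\beta(t,x)\,dt+\gamma^\parallel(t,x)\,d\Wa_t+\gamma^\perp(t,x)\,d\Wb_t .
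\end{equation}
Its characteristics may depend on the past of all the market noises. Write $x=e^z$. By the It\^o-Ventzel formula, the drift of the performance process $U(t,\widehat X_t)+\int_0^tV(u,c_u\widehat X_u/G_u)\,du$ is
\[
\Hr(t,z;p,c)=\beta+m\,\partial_zU+\tfrac12(p^2+r^2+s^2)\,\partial_z^2U+p\,\partial_z\gamma^\parallel-r\,\partial_z\gamma^\perp+V(t,ce^z/G).
\]
We shall use the fields
\[
w(t,z)=\log U_x(t,e^z),\qquad A=-w_z,\qquad \delta=\frac{\gamma^\perp_x}{U_x}-r(1-A).
\]
Thus $A$ is the relative risk aversion. The field $\delta$ is the $\Wb$-volatility of $\log(U_x(t,\widehat X)/N)$, so $-\delta$ is the shadow price of the untraded risk $\Wb$.

\begin{defi}
A \emph{criterion} is a pair $(U,V)$ of progressive random fields with the following properties. The field $U$ is a smooth It\^o field of the form \eqref{dU} with $U_x>0>U_{xx}$. The field $V$ is $C^2$, increasing and strictly concave in space. Finally, $dt\otimes d\p$-a.e.,
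\begin{equation}\label{HJB}
\max_{p\in\R,\,c>0}\Hr(t,z;p,c)=0\qquad\text{for all }z.
\end{equation}
The criterion \emph{generates} the field $(p,c)(t,z)$ at which the maximum is attained. It is \emph{regular} if $A(0,\cdot)$ lies between two positive constants and $\delta$ is bounded.
\end{defi}

Equation \eqref{HJB} is the consistency SPDE of \cite[Theorem 1.1]{BMZ}. We impose no sign on $U$ or $V$. The CRRA criteria $U=Z_tx^{1-\alpha}/(1-\alpha)$ of that paper are regular when the volatility of $\log Z$ is bounded. No bound on risk aversion is assumed at positive times.

A \emph{policy} is a progressive field $(p,c)(t,z)$, bounded together with all its $z$-derivatives, such that $c$ is uniformly positive and $c+c_z>0$. The last condition says that the amount consumed increases with wealth. Given a policy, a \emph{test process} with parameter $q\in\R$ is a solution of
\begin{equation}\label{test}
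dz_t=\big(m(t,z_t)-qs^2\big)dt+p(t,z_t)\,d\Wa-r\,d\Wb-s\,d\Wt,
\end{equation}
started at some time $t_0$ from a deterministic point. Unless stated otherwise, $q=0$. A test process then follows \eqref{rel}, with $W^\circ$ replaced by $\Wt$. Define $\Lambda$ by $\Lambda_{t_0}=0$ and
\[
d\Lambda=(b-\tfrac12\lambda^2)\,dt+(h-\lambda)\,d\Wa+r\,d\Wb+s\,d\Wt .
\]

\begin{prop}\label{marg}
Let $(p,c)$ be a policy, and let $w$ be a smooth It\^o field driven by $(\Wa,\Wb)$ with $w_z<0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some criterion with $U_x(t,e^z)=e^{w(t,z)}$ generates $(p,c)$.
\item[(b)] For each test process with $t_0=0$ and $q=0$, the process $\exp(w(t,z_t)-\Lambda_t)$ is a local martingale orthogonal to $\Wa$.
\end{enumerate}
In this case $V_c(t,ce^z/G)=Ge^{w}$, and every test process satisfies
\begin{equation}\label{key}
d\big(w(t,z_t)-\Lambda_t\big)=\delta\,d\Wb+s(A-1)\,d\Wt-\tfrac12\big(\delta^2+s^2(A-1)^2\big)dt+qs^2A\,dt,
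\end{equation}
with $\delta$ and $A$ evaluated at $(t,z_t)$.
\end{prop}

\begin{proof}
Write $dw=f\,dt+g^\parallel d\Wa+g^\perp d\Wb$. If $U_x=e^w$, then
\[
\partial_zU=e^{z+w},\qquad \partial_z\gamma=e^{z+w}g,\qquad \partial_z\beta=e^{z+w}(f+\tfrac12|g|^2).
\]
The function $\Hr$ is strictly concave in $(p,c)$, with first order conditions
\begin{equation}\label{foc}
g^\parallel-pA=h-\lambda,\qquad V_c(t,ce^z/G)=Ge^w .
\end{equation}
Along a test process with $q=0$, the drift of $w(t,z_t)$ is
\[
f^*=f-mA+\tfrac12(p^2+r^2+s^2)w_{zz}+p\,g_z^\parallel-r\,g_z^\perp .
\]
Its volatilities with respect to $\Wa,\Wb,\Wt$ are $g^\parallel-pA$, $\delta+r$ and $sA$.

Assume \eqref{foc} and differentiate $\Hr(t,z;p(t,z),c(t,z))$ in $z$. The terms containing $p_z$ and $c_z$ vanish, and we obtain
\begin{align*}
e^{-z-w}\frac{d\Hr}{dz}&=f^*+m+c+\tfrac12\big(g^\parallel+p(1-A)\big)^2+\tfrac12\delta^2+\tfrac12s^2(1-A)^2\\
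&=f^*-b+\tfrac12\big(\lambda^2+\delta^2+s^2(1-A)^2\big).
\end{align*}
Under (a) this expression is zero. That gives \eqref{key}, and hence (b).

Conversely, (b) says that the last line vanishes, and that the first identity in \eqref{foc} holds, along each test process. The flow of \eqref{test} is continuous and onto, so both statements hold for all $z$. Put $U(t,x)=\int_1^xe^{w(t,\log x')}dx'$. Since $z\mapsto ce^z$ is an increasing diffeomorphism onto $(0,\infty)$, the second identity in \eqref{foc} defines an increasing strictly concave $V$, up to an additive process. The maximum of $\Hr$ is then attained at $(p,c)$ and does not depend on $z$. We choose the additive process so that it is zero.
\end{proof}

\subsection{Feedback rules and the main result}

\begin{ass}[Competitors]\label{A1}
The competitors' strategies are functions of class $\mathcal C$ of $(t,Y_t)$, where $Y$ is an $\R^d$-valued It\^o process with a deterministic initial value and bounded coefficients. The matrix $\Gamma$ of its loadings on $(W^k)_{k\ne i}$ is such that $\Gamma\Gamma^\top$ is uniformly positive definite. There is a constant $s_0>0$ with $s(t,y)\ge s_0$ for all $(t,y)$.
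\end{ass}

The case $d=0$ of deterministic competitors is included. In Section \ref{s3}, $Y$ will be the vector of their log relative wealths.

\begin{ass}[Target rule]\label{A2}
The policy is $(p,c)(t,z,Y_t)$, where $p,c\in\mathcal C$ are uniformly positive and $c+c_z>0$. For each $(t,y)$, both functions have a limit as $z\to+\infty$.
\end{ass}

Let $p^\infty(t,y)$ be the limit of $p$, and define the following functions of $(t,z,y)$:
\begin{equation}\label{coord}
R=\frac{p^\infty}{p},\qquad \zeta=\int_0^zR\,dz',\qquad F=\partial_t\zeta+mR+\tfrac12(p^2+r^2+s^2)R_z .
\end{equation}
By the Arzel\`a-Ascoli theorem, $p$ and $c$ converge with all their derivatives as $z\to+\infty$, locally uniformly in $(t,y)$. Hence $R\in\mathcal C$ is uniformly positive and $F_z$ is bounded. As $z\to+\infty$ we have $R\to1$, while $p_z$, $m_z$, $F_z$ and all derivatives of $R$ tend to $0$. For $\alpha>0$ set
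\[
\mathcal B_\alpha=F+s^2R-\frac\alpha2(r^2+s^2)R^2 .
\]

\begin{thm}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the rule $(p,c)$ is generated by a regular criterion if and only if the following two conditions hold.
\begin{itemize}
\item \emph{Separability -} $R$ does not depend on $y$.
\item \emph{Black's equation -} There are a constant $\alpha>0$ and bounded measurable functions $\kappa(t,y)$, $\rho(t,y)$ such that
\begin{equation}\label{black}
\mathcal B_\alpha(t,z,y)=\kappa(t,y)\,r(t,y)\,R(t,z)+\rho(t,y)\qquad\text{for all }(t,z,y).
\end{equation}
\end{itemize}
When they hold, the generating criteria are as follows.
\begin{enumerate}
\item[(i)] Suppose that $p$ depends on $z$ for some $(t,y)$. Then $\alpha$ is unique, and every regular criterion generating the rule satisfies
\begin{equation}\label{sep}
U_x(t,x)=Z_t\,e^{-\alpha\zeta(t,\log x)},
\end{equation}
where $\log Z$ is an It\^o process with bounded volatility.
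\item[(ii)] Suppose that $p$ never depends on $z$. Then the two conditions just say that $c$ does not depend on $z$. Every regular criterion generating the rule satisfies
\[
U_x(t,x)=\int x^{-a}\,\m_t(da),
\]
with finite measures $\m_t$ carried by a fixed compact subset of $(0,\infty)$. Every non-zero finite measure with compact support in $(0,\infty)$ occurs as $\m_0$.
\end{enumerate}
In both cases $V_c(t,cx/G_t)=G_tU_x(t,x)$.
\end{thm}

\begin{rmq}
In case (i), $Z$ is a finite variation process times the density of a locally equivalent measure. Up to an additive process, the agent thus has a zero-volatility utility under subjective beliefs. Her relative risk aversion is the deterministic function $\alpha R$.

If we formally set $b=h=r=s=0$ and take $p^\infty$ constant, \eqref{black} says that
\[
\int_0^z\frac{\partial_tp}{p^2}\,dz'+\frac{p+p_z}2+\frac cp
\]
is independent of $z$. This is Black's equation \cite[(29)]{CHO} in logarithmic variables.
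\end{rmq}

\section{Representation and identification of the marginal utility}\label{s2}

Assumptions \ref{A1} and \ref{A2} are in force throughout this section. Except in the proof of sufficiency, $(U,V)$ is a regular criterion that generates the rule.

\subsection{Changes of measure}

\begin{lem}\label{steer}
Let $t_0<T$, $y\in\R^d$, $K\in\R$ and $\varepsilon>0$. There is a probability $\Q$, equivalent to $\p$ on $\F_T$ and equal to $\p$ on $\F_{t_0}$, under which $\Wa_t-K(t-t_0)^+$, $\Wb$ and $\Wt$ are independent Brownian motions and
\[
\e^\Q\Big[|Y_T-y|^2+\int_{t_0}^T|Y_t-y|^2dt\Big]\le\varepsilon .
\]
\end{lem}

\begin{proof}
On $[t_0,T]$, give $\Wa$ the drift $K$ and $(W^k)_{k\ne i}$ the drift $-L\,\Gamma^\top(\Gamma\Gamma^\top)^{-1}(Y-y)$, with $L\ge1$. The process $Y$ has Gaussian tails under $\p$, so Novikov's condition holds on short subintervals and Girsanov's theorem applies. The new drift of $Y$ is $-L(Y-y)+O(1+|K|)$. Therefore
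\[
\frac d{dt}\e^\Q|Y_t-y|^2\le-L\,\e^\Q|Y_t-y|^2+C(1+K^2),
\]
and it suffices to take $L$ large.
\end{proof}

For $|K|\ge1$, we write $\Q^K$ for this measure with $\varepsilon=K^{-4}$, and $\e^K$ for its expectation. Limits of random variables as $K\to\pm\infty$ are in $\Q^K$-probability. Put $S=\int_{t_0}^Ts^2(t,y)\,dt$.

\begin{lem}\label{par}
Let $z$ and $z'$ be test processes started at $t_0$, with parameters $q$ and $0$. Set $D_t=\zeta(t,z_t,y)-\zeta(t,z'_t,y)$, and let $\partial z_t$ be the derivative of $z_t$ with respect to its starting point.
\begin{enumerate}
\item[(i)] For $t\in(t_0,T]$, $z_t\to\pm\infty$ as $K\to\pm\infty$.
\item[(ii)] If $q=0$, then $\e^K|D_T-D_{t_0}|^2\le C\big((T-t_0)D_{t_0}^2+K^{-2}\big)$. For $T$ in a bounded set, $C$ is independent of $K$, $t_0$, $T$ and the starting points.
\item[(iii)] As $K\to+\infty$, $D_T\to D_{t_0}-qS$. Moreover $\Q^K(\inf_{[t_0,T]}\partial z_t\ge j)\to1$ for some constant $j>0$.
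\end{enumerate}
\end{lem}

\begin{proof}
Under $\Q^K$, the process $z$ has drift $Kp+O(1)$ and bounded volatility. Since $p$ is uniformly positive, (i) follows.

Apply It\^o's formula to $D$ and replace $Y_t$ by $y$ in the coefficients. The $\Wa$ terms then cancel, because $Rp=p^\infty$ does not depend on $z$. We get
\begin{equation}\label{dD}
dD=\big[F(z_t)-F(z_t')-qs^2R(z_t)\big]dt-\big[R(z_t)-R(z'_t)\big](r\,d\Wb+s\,d\Wt)+d\mathcal R,
\end{equation}
with all functions evaluated at $(t,y)$. The coefficients of the remainder $\mathcal R$ are $O(|Y_t-y|)$. Hence $\e^K\sup|\mathcal R|^2\le C(1+K^2)K^{-4}$. The differences of $F$ and $R$ are bounded by $C|D|$, so Gronwall's lemma gives (ii). For any $q$, it also bounds $\e^K\sup D^2$ uniformly in $K$.

Let $K\to+\infty$. By (i), $R(z_t)\to1$, and the Lipschitz constants of $F$ and $R$ between $z_t$ and $z'_t$ tend to zero while staying bounded. The drift in \eqref{dD} therefore tends to $-qs^2$ in $L^1$, and the bounded volatility tends to zero in $L^2$. This proves the first part of (iii).

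Finally, $d\log\partial z=(m_z-\frac12p_z^2)dt+p_z\,d\Wa$. Since $pR_z/R=-p_z$, the $\Wa$ terms cancel in the differential of $\log(R(t,z_t,y)\,\partial z_t)$, up to a remainder like $\mathcal R$. The other coefficients are bounded and vanish as $z\to+\infty$. This process thus converges uniformly on $[t_0,T]$ to its initial value. As $R$ is bounded above and below, (iii) follows.
\end{proof}

\subsection{A Widder representation with non-zero volatility}

We use the Bernstein-Widder theorem \cite{Wi}, \cite[Theorem 5.5.4]{Ak}. It states that if $\Phi:\R\to\R$ is continuous and all matrices $(\Phi(\xi_j+\xi_k))_{j,k}$ are positive semidefinite, then $\Phi(\xi)=\int e^{-a\xi}\,\m(da)$ for a unique finite positive measure $\m$ on $\R$.

\begin{prop}\label{widder}
Almost surely, for each $t$ there is a finite positive measure $\m_t$ such that
\[
U_x(t,e^z)=\int e^{-a\zeta(t,z,Y_t)}\,\m_t(da)\qquad\text{for all }z .
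\]
\end{prop}

\begin{proof}
Positive semidefiniteness is preserved by pointwise limits, so it is enough to treat a fixed time $t_0$. Condition on $\F_{t_0}$ by freezing the Brownian paths up to $t_0$. The identities and bounds that hold after $t_0$ are preserved, while $y=Y_{t_0}$ and $w(t_0,\cdot)$ become deterministic. Define $\Phi$ by $\Phi(\zeta(t_0,z,y))=e^{w(t_0,z)}$. Fix $T>t_0$ and let $K\to+\infty$.

\medskip\noindent\textbf{No loss of mass -} For a test process with parameter $q$, set
\[
M_t=\exp\Big(w(t,z_t)-\Lambda_t-q\int_{t_0}^ts\,d\Wt-\big(q+\tfrac12q^2\big)\int_{t_0}^ts^2du\Big).
\]
By \eqref{key}, $dM=M\big(\delta\,d\Wb+s(A-1-q)\,d\Wt\big)$. So $M$ is a positive local martingale under every $\Q^K$. We claim that
\begin{equation}\label{mass}
\e^K[M_T\mathbf 1_{E_K}]\to M_{t_0}\qquad\text{whenever }\Q^K(E_K)\to1 .
\end{equation}
The upper bound is the supermartingale property.

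For the lower bound, differentiate $-M$ with respect to the starting point. The derivative $M_tA(t,z_t)\partial z_t$ is positive. It is a local martingale, being an a.s.\ uniform limit of continuous local martingales, and hence it is a supermartingale. Let $\tau$ be the first time at which $A(t,z_t)\ge L$, and let $E'_K=\{\inf\partial z_t\ge j\}$ be the event of Lemma \ref{par}. Optional stopping gives
\[
\e^K\big[M_\tau\mathbf 1_{\{\tau\le T\}\cap E'_K}\big]\le \frac{M_{t_0}A(t_0,z_{t_0})}{jL}.
\]
Since $\delta$ is bounded, $M_{T\wedge\tau}$ has mean $M_{t_0}$, and its $L^2(\Q^K)$ norm is at most a constant $C_L$ independent of $K$. Therefore
\[
\e^K[M_T\mathbf 1_{E_K}]\ge M_{t_0}-\frac{M_{t_0}A(t_0,z_{t_0})}{jL}-C_L\,\Q^K\big((E_K\cap E_K')^c\big)^{1/2}.
\]
Letting $K\to\infty$ and then $L\to\infty$ proves \eqref{mass}.

\medskip\noindent\textbf{Comparison of trajectories -} Let $z^0$ start from $0$ with parameter $0$. Given $\xi\in\R$ and $\eta>0$, let $z^\pm$ start from the points with $\zeta$-coordinates $\xi\pm\eta$, with parameter $q=\xi/S$. Denote the corresponding local martingales by $M^0$ and $M^\pm$. Put
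\[
I=\int_{t_0}^Ts(t,Y_t)\,d\Wt_t,\qquad S'=\int_{t_0}^Ts^2(t,Y_t)\,dt .
\]
By Lemma \ref{par}(iii), $\zeta(T,z^\pm_T,y)-\zeta(T,z^0_T,y)\to\pm\eta$. Also $\e^K|S'-S|\le CK^{-2}$. So the event
\[
z_T^-<z_T^0<z_T^+,\qquad |S'-S|\le1/K
\]
has probability tending to one. As $w$ decreases in $z$, on this event we have
\[
M_T^+\le M_T^0\,e^{-qI-(q+q^2/2)S'}\le M_T^- .
\]

Fix $\xi_1,\dots,\xi_l$, and let $E_K$ be the intersection of these events over the finitely many values $\xi=\xi_j+\xi_k$. Set
\[
\Psi_K(\xi)=\e^K\big[M_T^0\,e^{-\xi(1+I/S)}\mathbf 1_{E_K}\big].
\]
The matrix $(\Psi_K(\xi_j+\xi_k))$ is a Gram matrix, hence positive semidefinite. We have $(q+q^2/2)S=\xi+\xi^2/(2S)$ and $M^\pm_{t_0}=\Phi(\xi\pm\eta)$. By \eqref{mass}, all limit points of $\Psi_K(\xi)$ lie between $e^{\xi^2/(2S)}\Phi(\xi+\eta)$ and $e^{\xi^2/(2S)}\Phi(\xi-\eta)$.

Let $K\to\infty$ along a subsequence, then $\eta\to0$, and finally $T\to\infty$. Since $S\ge s_0^2(T-t_0)\to\infty$, the matrix $(\Phi(\xi_j+\xi_k))$ is positive semidefinite.
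\end{proof}

\subsection{The extreme risk aversions}

Let $a_-(t)\le a_+(t)$ be the infimum and supremum of the support of $\m_t$. By Proposition \ref{widder}, $w$ is a convex function of $\zeta(t,z,Y_t)$, with slope $-A/R$. As $z$ runs from $-\infty$ to $+\infty$, the ratio $A/R$ decreases from $a_+(t)$ to $a_-(t)\ge0$.

\begin{lem}\label{bounds}
The field $A$ is bounded. For $k\ge1$ and $t_0\le t\le T$,
\begin{equation}\label{slow}
\e\big[|w(t,z)-w(t_0,z)|^k\,\big|\,\F_{t_0}\big]\le C_k(t-t_0)^{k/2},
\end{equation}
uniformly in $z$. The same bound holds under the measures of Lemma \ref{steer} with $K=0$.

For each $t$, a.s., $a_-(t)=a_-(0)=:a_->0$. If $R$ does not depend on $y$ and $\partial_t\zeta$ is bounded, then also $a_+(t)=a_+(0)=:a_+$.
\end{lem}

\begin{proof}
Start a test process at $(0,z)$ and work under $\p$. By Proposition \ref{marg},
\[
\e\exp\big(w(t,z_t)-w(0,z)-\Lambda_t\big)\le1 .
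\]
So $w(t,z_t)-w(0,z)$ is bounded above in probability, uniformly in $z$. Also $z_t-z$ is bounded in $L^2$, uniformly in $z$. Dividing by $|z|$ and letting $z\to-\infty$ gives $a_+(t)\inf R\le\sup A(0,\cdot)$. Hence $A\le a_+(t)R$ is bounded.

By \eqref{key}, $w(t,z_t)$ now has bounded coefficients along every test process, as does $z_t$. Neither process is driven by $(W^k)_{k\ne i}$. Start the test process at $(t_0,z)$ and use $|w(t,z)-w(t,z_t)|\le C|z-z_t|$ to obtain \eqref{slow}.

Finally, $-w/\zeta\to a_\mp(t)$ as $z\to\pm\infty$. We have $\zeta(t,z,Y_t)/\zeta(0,z,Y_0)\to1$ at $+\infty$, and under the additional hypotheses also at $-\infty$. The last assertions thus follow from \eqref{slow}. Note that $a_-(0)=\lim_{z\to+\infty}A(0,z)>0$.
\end{proof}

The next lemma shows that, with positive probability, either end of the support governs the utility on an arbitrarily large range of wealth.

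\begin{lem}\label{loc}
Let $t_0,\eta,L>0$ and $y\in\R^d$. The event
\[
E^-=\big\{|Y_{t_0}-y|\le\eta,\ \ A/R\le a_-+\eta\text{ at time $t_0$ for all }z\ge-L\big\}
\]
has positive probability. If $R$ does not depend on $y$ and $\partial_t\zeta$ is bounded, so has
\[
E^+=\big\{|Y_{t_0}-y|\le\eta,\ \ A/R\ge a_+-\eta\text{ at time $t_0$ for all }z\le L\big\}.
\]
\end{lem}

\begin{proof}
Let $t_1=t_0-\varepsilon$, and use $\Q^K$ on $[t_1,t_0]$ with target $y$. Start test processes $z'$ and $z$ at time $t_1$ from the points with $\zeta(t_1,\cdot,y)$-coordinates $\xi$ and $\xi+1$. Put $\Delta_t=w(t,z_t')-w(t,z_t)$. By \eqref{key}, $\Delta$ has bounded coefficients and is driven only by $\Wb$ and $\Wt$. Together with Lemma \ref{par}(ii), this gives
\[
\e^K|\Delta_{t_0}-\Delta_{t_1}|^2+\e^K|D_{t_0}-1|^2\le C(\varepsilon+K^{-2}),
\]
uniformly in $\xi$. The law of $\Delta_{t_1}$ does not depend on $K$, and $\Delta_{t_1}\to a_-$ a.s.\ as $\xi\to+\infty$.

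At time $t_0$, the $\zeta(t_0,\cdot,Y_{t_0})$-distance between the two processes is $D_{t_0}(1+O(|Y_{t_0}-y|))$. The quotient of $\Delta_{t_0}$ by this distance is an average of $A/R$ between them. Choose $\varepsilon$ small, then $\xi$ large, and then $-K$ large. With $\Q^K$-probability at least $1/2$, this average is at most $a_-+\eta$, both processes end below $-L$, and $|Y_{t_0}-y|\le\eta$. Since $A/R$ is nonincreasing, $\Q^K(E^-)\ge1/2$. Equivalence of the measures gives $\p(E^-)>0$.

For $E^+$, let $\xi\to-\infty$, so that $\Delta_{t_1}\to a_+$, and then let $K\to+\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We prove separability, derive Black's equation at both ends of the support, identify the criterion, and then establish the converse. In the first two steps we may assume $t_0>0$, by continuity.

\medskip\noindent\textbf{Separability -} Fix $t_0,y,y'$ and three points $z_1,z_2,z_3\in[-L,L]$. On $E^-$,
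\[
w(t_0,z_j)-w(t_0,0)=-a_-\zeta(t_0,z_j,y)+O(\eta).
\]
Apply Lemma \ref{steer} on $[t_0,t_0+\varepsilon]$ with $K=0$ and target $y'$. Take $\varepsilon\le\eta$ small, and then the precision in that lemma small. By \eqref{slow}, there is a subevent of $E^-$ of positive probability on which
\[
|Y_{t_0+\varepsilon}-y'|\le\eta,\qquad |w(t_0+\varepsilon,z_j)-w(t_0,z_j)|\le\eta\quad(j=1,2,3).
\]
At time $t_0+\varepsilon$, $w$ is convex in $\zeta(t_0+\varepsilon,\cdot,Y_{t_0+\varepsilon})$. Write this convexity inequality at the three points and let $\eta\to0$. It shows that $-\zeta(t_0,\cdot,y)$ is a convex function of $\zeta(t_0,\cdot,y')$. Equivalently, $R(t_0,z,y)/R(t_0,z,y')$ is nonincreasing in $z$. Exchanging $y$ and $y'$ shows that this ratio is constant, and its limit at $+\infty$ is $1$.

\medskip\noindent\textbf{Black's equation at the lower end -} Put $\alpha=a_-$ and fix $(t_0,y)$. Let $\varepsilon\to0$, and take $E^-$ with $\eta=\varepsilon$ and $L=1/\varepsilon$. In this step $t\in[t_0,t_0+\varepsilon]$, and all expectations are under $\p(\,\cdot\mid E^-)$. Let $\widehat\m_t$ be $\m_t$ normalized to mass one, and set
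\[
\chi_t=\int(a-\alpha)\,\widehat\m_t(da),\qquad \vartheta_t^2=\int(a-\alpha)^2\,\widehat\m_t(da).
\]

We first show that $\vartheta_t$ is of order $\varepsilon$. The number $l_t=-\zeta(t,-L)$ is comparable to $1/\varepsilon$, and $|l_t-l_{t_0}|\le C$. On $E^-$ we have $w(t_0,-L)-w(t_0,0)\le(\alpha+\varepsilon)l_{t_0}$. Since $a\geq\alpha$ on the support,
\[
\log\int e^{|a-\alpha|l_t}\,\widehat\m_t(da)=w(t,-L)-w(t,0)-\alpha l_t\le C+\Xi_t,
\]
where $\Xi_t=|w(t,-L)-w(t_0,-L)|+|w(t,0)-w(t_0,0)|$. By \eqref{slow}, all moments of $\Xi_t$ are bounded. The function $u\mapsto\cosh\sqrt u$ is convex, so the integral is at least $\cosh(\vartheta_tl_t)$. Hence
\begin{equation}\label{spread}
|\chi_t|\le\vartheta_t\le C\varepsilon(1+\Xi_t).
\end{equation}
The function $\xi\mapsto\log\int e^{-(a-\alpha)\xi}\,\widehat\m_t(da)$ vanishes at $0$ and has derivative $-\chi_t$ there. Its second derivative is at most $\vartheta_t^2e^{C|\xi|}$, because the support is bounded. Thus
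\begin{equation}\label{lin}
\begin{split}
|w(t,z)-w(t,0)+(\alpha+\chi_t)\zeta(t,z)|&\le C\vartheta_t^2e^{C|z|},\\
|A(t,z)-\alpha R(t,z)|&\le C\vartheta_te^{C|z|}.
\end{split}
\end{equation}

Now fix $z$, and start test processes $z_t$ and $z^0_t$ at time $t_0$ from $z$ and $0$. Their exponential moments are bounded. Put
\[
D_t=\zeta(t,z_t)-\zeta(t,z_t^0),\qquad \Theta_t=w(t,z_t)-w(t,z_t^0)+\alpha D_t .
\]
By \eqref{spread} and \eqref{lin}, $\Theta_t=-\chi_tD_t+O(\varepsilon^2)$ in $L^2$. In particular $\Theta_t=O(\varepsilon)$ in $L^2$. Since $D_t=\zeta(t_0,z)+O(\sqrt\varepsilon)$ in $L^2$, we get
\begin{equation}\label{one}
\varepsilon^{-1}\e[\Theta_{t_0+\varepsilon}-\Theta_{t_0}]=-\bar\chi_\varepsilon\,\zeta(t_0,z)+o(1),\qquad \bar\chi_\varepsilon=\varepsilon^{-1}\e[\chi_{t_0+\varepsilon}-\chi_{t_0}].
\end{equation}

We compute the same quantity from the dynamics. Put $\varkappa_t=(\delta-\alpha rR)(t,z_t)$, and define $\varkappa^0_t$ likewise from $z_t^0$. Both processes are bounded. By separability,
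\begin{equation}\label{dzeta}
d\zeta(t,z_t)=F\,dt+p^\infty d\Wa-R\,(r\,d\Wb+s\,d\Wt),
\end{equation}
with coefficients evaluated at $Y_t$. Combine this with \eqref{key}. The $\Wb$-volatility of $\Theta$ is $\varkappa-\varkappa^0$, and its drift is
\[
\Big[\alpha F-\tfrac12\delta^2-\tfrac12s^2(A-1)^2\Big]_{z_t^0}^{z_t},
\]
where the bracket denotes the difference of the two values. This drift is bounded in $L^2$. The martingale part of $\Theta_{t_0+\varepsilon}-\Theta_{t_0}$ is therefore $O(\varepsilon)$ in $L^2$, and so
\[
\varepsilon^{-1}\,\e\int_{t_0}^{t_0+\varepsilon}(\varkappa_t-\varkappa^0_t)^2dt=O(\varepsilon).
\]
In the time-averaged drift we may thus replace $\delta$ by $\varkappa^0+\alpha rR$ at both points. By \eqref{lin} we may replace $A$ by $\alpha R$. We may then freeze $(t,z_t,z^0_t,Y_t)$ at $(t_0,z,0,y)$ in the deterministic functions. Each operation costs $o(1)$, and the result is
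\begin{equation}\label{two}
\varepsilon^{-1}\e[\Theta_{t_0+\varepsilon}-\Theta_{t_0}]=\alpha\big[\mathcal B_\alpha-\bar\kappa_\varepsilon\,rR\big]_0^z+o(1),\qquad \bar\kappa_\varepsilon=\varepsilon^{-1}\e\int_{t_0}^{t_0+\varepsilon}\varkappa_t^0\,dt .
\end{equation}

The numbers $\bar\chi_\varepsilon$ and $\bar\kappa_\varepsilon$ are bounded and do not depend on $z$. Let $(\bar\chi,\kappa)$ be a limit point. Comparing \eqref{one} and \eqref{two} yields
\[
\alpha\big[\mathcal B_\alpha-\kappa\,rR\big]_0^z=-\bar\chi\,\zeta(t_0,z)\qquad\text{for all }z .
\]
As $z\to+\infty$ the left side is $o(z)$, while $\zeta\sim z$. So $\bar\chi=0$, which is \eqref{black} at $(t_0,y)$.

The bound on $\kappa$ is uniform for $t_0\le T$ and $y\in\R^d$. On the open set where $r\neq0$ and $R(t,\cdot)$ is not constant, $\kappa$ is determined by the equation and is continuous. Elsewhere we may take $\kappa=0$. Evaluating at $z=0$ shows that $\rho$ is then bounded and measurable. The two conditions of the theorem are therefore necessary.

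\medskip\noindent\textbf{Black's equation at the upper end -} By \eqref{black}, $\partial_t\zeta$ is bounded. So $a_+$ is constant and $\p(E^+)>0$. Repeat the previous step with $\alpha=a_+$, the event $E^+$ and $l_t=\zeta(t,L)$. Now $a\le\alpha$ on the support, and
\[
\log\int e^{|a-\alpha|l_t}\,\widehat\m_t(da)=w(t,L)-w(t,0)+\alpha l_t\le C+\Xi_t,
\]
with $L$ in place of $-L$ in $\Xi_t$. This gives \eqref{spread}, and the rest is unchanged. Hence \eqref{black} also holds with $\alpha=a_+$, for some $\kappa$ and $\rho$.

\medskip\noindent\textbf{Identification -} By continuity, $a_-\le A/R\le a_+$ for all $(t,z)$, so every $\m_t$ is carried by $[a_-,a_+]$.

Suppose that $R(t,\cdot)$ is not constant for some $t$. If \eqref{black} holds for both $\alpha$ and $\alpha'$, then $(\alpha-\alpha')(r^2+s^2)R^2$ is an affine function of $R$ on an interval of values of $R$. Since $s>0$, this forces $\alpha=\alpha'$. Thus $\alpha$ is unique and $a_-=a_+=\alpha$, which gives \eqref{sep}. The volatility of $\log Z=w(\cdot,0)$ is bounded, by \eqref{foc} and the boundedness of $\delta$ and $A$.

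Otherwise $R\equiv1$ and $\zeta=z$. Equation \eqref{black} then says that $m$, and hence $c$, is independent of $z$. Proposition \ref{widder} is the representation in (ii).

\medskip\noindent\textbf{Sufficiency -} Assume the two conditions. Put $w=\log Z-\alpha\zeta$, where $Z_0=1$ and
\begin{equation}\label{Z}
d\log Z=\big(b-\tfrac12(\lambda^2+\kappa^2+s^2)+\alpha\rho\big)dt+(h-\lambda+\alpha p^\infty)\,d\Wa+(\kappa+r)\,d\Wb .
\end{equation}
By \eqref{dzeta} and \eqref{black}, the process $M=\exp(w(t,z_t)-\Lambda_t)$ satisfies
\[
dM=M\big((\kappa+\alpha rR)\,d\Wb+s(\alpha R-1)\,d\Wt\big).
\]
Proposition \ref{marg} provides a criterion generating the rule. It is regular, since $A=\alpha R$ and $\delta=\kappa+\alpha rR$.

In case (ii), \eqref{black} holds for every $\alpha=a>0$, with $\kappa=-ar$ and a suitable $\rho$. Let $Z^a$ be given by \eqref{Z}. The corresponding $M$ is a martingale driven only by $\Wt$. Integrating in $a$ shows that $U_x=\int Z^a_tx^{-a}\,\m_0(da)$ satisfies Proposition \ref{marg}(b), with $\delta=0$. \qed

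\section{Nash equilibria in the $n$-player game}\label{s3}

Consider a stationary profile in which each agent reacts to her own relative wealth:
\begin{equation}\label{profile}
\pi^k_t=\pi_k(\log\widehat X^k_t),\qquad c^k_t=c_k(\log\widehat X_t^k).
\end{equation}

\begin{ass}\label{A3}
All $\sigma_k$ are positive. The functions $\pi_k,c_k\in\mathcal C$ are bounded below by positive constants, have limits at $+\infty$, and satisfy $c_k+c_k'>0$. Each agent invests more than her hedge:
\[
\Sigma_i\inf\pi_i>\frac{\theta_i\sigma_i}{n-1}\sum_{k\ne i}\sigma_k\sup\pi_k .
\]
\end{ass}

The log wealths then solve a Lipschitz system, so \eqref{profile} defines the strategies uniquely. Following \cite[Definition 2.1]{BMZ}, we call the profile a \emph{regular forward Nash equilibrium} if each agent $i$, facing the resulting strategies of the others, has a regular criterion whose optimal feedback is $(\pi_i,c_i)$.

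\begin{thm}\label{nash}
Under Assumption \ref{A3}, the profile \eqref{profile} is a regular forward Nash equilibrium if and only if one of the following holds.
\begin{enumerate}
\item[(i)] All the functions $\pi_k$ and $c_k$ are constant.
\item[(ii)] Exactly one agent $i$ has a non-constant $\pi_i$, all other agents have constant $(\pi_k,c_k)$, and
\begin{equation}\label{three}
c_i=\eta_0+\eta_1p-\frac{\eta_2}{p}-\frac{p^2}2-\frac{p'}{2p}\,(p^2+r^2+s^2)
\end{equation}
for some $\eta_0,\eta_1\in\R$ and $\eta_2>0$. Here $h,r,s$ are the constant benchmark coefficients of agent $i$, and $p=\sqrt{\Sigma_i}\,\pi_i-h$.
\end{enumerate}
In case (ii), the relative risk aversion of agent $i$ equals $2\eta_2/((r^2+s^2)p)$ at all times.
\end{thm}

\begin{proof}
\textbf{Reduction to best responses -} Fix $i$ and put $Y=(\log\widehat X^k)_{k\ne i}$. This process has bounded coefficients. Its loadings on $(W^j)_{j\ne i}$ are
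\[
\Gamma_{kj}=\Big(\mathbf 1_{j=k}-\frac{\theta_k}{n-1}\mathbf 1_{j\ne k}\Big)\nu_j\pi_j(Y^j),\qquad j,k\ne i .
\]
The matrix in parentheses is strictly diagonally dominant, since $\theta_k(n-2)/(n-1)<1$. The factors $\nu_j\pi_j$ are bounded away from zero. Hence Assumptions \ref{A1} and \ref{A2} hold for every agent. The profile is thus a regular equilibrium exactly when each agent's rule satisfies the two conditions of Theorem \ref{main}.

\medskip\noindent\textbf{Solving the conditions -} If $\pi_i$ is constant, the conditions say that $c_i$ is constant. Suppose that $\pi_i$ is not constant. Since
\[
\frac1{R(z,y)}=1+\frac{\sqrt{\Sigma_i}\,\big(\pi_i(z)-\pi_i(+\infty)\big)}{\sqrt{\Sigma_i}\,\pi_i(+\infty)-h(y)},
\]
separability holds if and only if $h$ is constant. Now $h$ is a positive multiple of $\sum_{k\ne i}\sigma_k\pi_k(y_k)$. So it is constant if and only if every $\pi_k$, $k\neq i$, is constant. The conditions for those agents then say that their $c_k$ are constant.

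In this situation $b,h,r,s$ are constants and $r>0$. Dividing \eqref{black} by $R$ and solving for $c$ gives \eqref{three}, with
\[
\eta_0=\lambda h-\tfrac12h^2-b+s^2-\kappa r,\qquad \eta_1=\lambda-h-\frac{\rho}{p^\infty},\qquad \eta_2=\frac\alpha2\,p^\infty(r^2+s^2).
\]
These relations define a bijection between $(\kappa,\rho,\alpha)$ and $(\eta_0,\eta_1,\eta_2)$, which proves both implications. The last assertion is the identity $A=\alpha R$.
\end{proof}

In particular, if two players use the same rule, then all players use constant proportions. Case (ii) does occur for every non-constant $\pi_i$ allowed by Assumption \ref{A3}, since a large $\eta_0$ makes $c_i$ and $c_i+c_i'$ positive.

\section{The mean-field inverse problem}\label{s4}

Consider a continuum of identical agents, as in \cite[Section 3]{BMZ}. The benchmarks of the representative agent must satisfy the compatibility conditions
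\begin{equation}\label{compat}
\log N_t=\theta\,\e[\log X_t\mid\F^B_t],\qquad \log G_t=\theta\,\e[\log c_t\mid\F_t^B],
\end{equation}
where $(\F^B_t)$ is the filtration of the common noise. The next statement is an application of the flow construction of \cite{EM}, \cite{EHM}. We include it for comparison with Theorem \ref{nash}.

\begin{prop}\label{MF}
Let $\pi,c\in\mathcal C$ be functions of $z$ with $\inf c>0$ and $c+c'>0$. Let $u_0$ be any smooth utility whose relative risk aversion lies between two positive constants. Then there are benchmarks satisfying \eqref{compat} under the rule $(\pi,c)$, and a regular criterion with $U_x(0,\cdot)=u_0'$ that generates this rule. The rule is therefore a mean-field Nash equilibrium.
\end{prop}

\begin{proof}
Under the rule, the equation for $\log X$ has bounded coefficients that are Lipschitz in $\log X_t-\theta\,\e[\log X_t\mid\F_t^B]$. Conditional expectation is a contraction in $L^2$, so Picard iteration gives a unique solution. Define $N$ and $G$ by \eqref{compat}. Then \eqref{bench} holds with $s=0$ and bounded $b,h,r$, the averages being conditional expectations.

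Since $s=0$, neither the flow $z\mapsto z_t(z)$ of \eqref{test} nor $\Lambda$ involves $\Wt$. The flow consists of increasing diffeomorphisms, and its inverse is a smooth It\^o field. Define $w$ by
\[
w(t,z_t(z))=\log u_0'(e^z)+\Lambda_t .
\]
The process in Proposition \ref{marg}(b) is then constant in time. This gives the required criterion, with $\delta=0$.
\end{proof}

\section{Discussion}\label{s5}

\paragraph{Calibration by the volatility -} In the mean-field game, the volatility can match any smooth rule, and the rule says nothing about the initial utility. In the finite game, under our assumptions, portfolio and consumption cannot be prescribed independently. For instance, a constant portfolio combined with a consumption rate that falls with wealth is a mean-field equilibrium by Proposition \ref{MF}. By Theorem \ref{main}(ii), no regular criterion generates it against competitors satisfying Assumption \ref{A1}. The size of $s$, which is of order $n^{-1/2}$, plays no role as long as it is positive.

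These restrictions concern the feedback at all wealth levels. A bounded strategy process with uniformly positive consumption, observed along one trajectory only, can be viewed as a wealth-independent policy. It is then generated by a CRRA criterion through \eqref{Z}, in agreement with the calibration proposed in \cite{BMZ}.

\paragraph{The bound on the shadow price -} The description of the criteria in Theorem \ref{main} fails if the condition on $\delta$ is dropped. Take all strategies constant, and put
\[
\xi=z-mt-p\Wa_t+r\Wb_t,\qquad J_t=1+\int_0^{t\wedge\tau}\frac{d\Wb_u}{1-u},
\]
where $\tau<1$ is the first time at which $J$ reaches zero. The field
\[
U_x(t,e^z)=e^{\Lambda_t-s\Wt_t-\xi}\Big(1+J_t\big(4+e^{s^2(t-1)/2}\sin\xi\big)\Big)
\]
does not depend on $\Wt$. Along a test process we have $\xi=z_0-s\Wt_t$, so Proposition \ref{marg}(b) holds. The relative risk aversion stays in $[2/3,4/3]$, but at time $0$ it is periodic and not constant. Hence $U_x(0,\cdot)$ is not a mixture of powers.

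\section*{Conclusion}

For regular criteria, and under Assumptions \ref{A1} and \ref{A2}, Theorem \ref{main} settles the inverse preference problem of \cite{BMZ}. It gives a necessary and sufficient condition on the rule, and it recovers the risk aversion whenever the portfolio depends on wealth. Separable utilities and mixtures of CRRA utilities are the only regular criteria compatible with such behavior. Theorem \ref{nash} turns this into a classification of the stationary equilibria in own relative wealth, which are far fewer than their mean-field counterparts.

Three cases are not covered: rules without a limit at high wealth, rules whose excess exposure is not uniformly positive, and equilibria in which each strategy depends on the whole vector of wealths.

\end{document}
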